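# HOW MANY SWEEPS DOES A MULTIPLY CONSTRAINED LINEAR OR QUADRATIC PROGRAM REQUIRE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms that sweep repeatedly through the columns of a program with $m$ constraints while carrying a number of bits polynomial in $m$. For every such polynomial and every $\gamma>0$, we construct 0–1 packing linear programs with polynomially many columns on which relative accuracy $\epsilon$ requires $\Omega(\min\{1/\epsilon,\,m^{1/2-\gamma}\})$ sweeps. The bound is unconditional and allows randomization and unlimited computation. It matches the best algorithms for these linear programs up to $m^\gamma$ and logarithmic factors whenever $1/\epsilon$ is polynomial in $m$. It also applies, at accuracy $m^{-1/2}$, to the $m$-constraint version of the quadratic program of Helgason, Kennington and Lall.

*Key words:* Linear Programming, Quadratic Programming, Multicommodity Flows, Streaming Algorithms, Lower Bounds.

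## 1. Introduction

Let $S_1,\dots,S_m$ be sets whose union is $\{1,\dots,n\}$, and let $D$ be diagonal and positive definite. We are concerned with the program

$$\min\quad \tfrac12x'Dx-a'x,\tag{1}$$

$$\text{s.t.}\quad \sum_{j\in S_i}x_j=c_i\quad(i=1,\dots,m),\tag{2}$$

$$0\le x\le b,\tag{3}$$

and with its linear relative, the packing program

$$\nu=\max\Big\{\sum_jx_j:\ \sum_{j\in S_i}x_j\le1\ \ (i=1,\dots,m),\ \ x\ge0\Big\}.\tag{4}$$

Both describe $n$ commodities with prescribed routes competing for $m$ arcs. The first projects a proposed allocation onto the feasible ones, and the second maximizes the total flow. An *$\epsilon$-estimate* for (4) is a number in $[(1-\epsilon)\nu,\nu]$.

Helgason, Kennington and Lall [13] solved (1)–(3) for $m=1$ by a binary search for the multiplier. Once the breakpoints are ordered, their method runs through the variables $O(\log n)$ times, accumulating one sum each time. Linear time algorithms followed for $m=1$ [6] and for every fixed $m$ [17]. Subgradient, cutting plane and interior point methods for general $m$ share this pattern: they visit every variable, collect a summary whose size depends mainly on $m$, and repeat. We ask how many repetitions are unavoidable.

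A *sweep* visits the columns in the order in which they are given. At column $j$ the algorithm sees the data of that column and a private record attached to it. The record may have any size, and can hold a current value of $x_j$, a slack or a weight. The algorithm may compute anything and rewrite the record. Its *storage* is the number of bits it may carry from one column to the next, including from one sweep to the next. It may use random bits, and must succeed with probability at least $2/3$ on every input. Without the records this is the usual multi-pass streaming model.

Three upper bounds are available for (4) with storage polynomial in $m$ and $\log n$, and in the first case $1/\epsilon$.

- Sampling and reweighting gives an $\epsilon$-estimate in $O(\epsilon^{-1}\log n)$ sweeps (see [1, 3] and Section 4).
- Liu, Song, Zhang, Zhang and Zhou [16], building on Lee and Sidford [15], solve linear programs in $\tilde O(\sqrt m\log(1/\epsilon))$ sweeps with $\tilde O(m^2)$ words. Here $\tilde O$ hides logarithmic factors.
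- Clarkson's method [9] finds the exact optimum in $O(m\log n)$ sweeps [5].

To our knowledge, the lower bounds previously known for arbitrary polynomial storage were at most logarithmic. We show that none of the three upper bounds can be improved by a power of $m$. Fix $\gamma>0$ and a polynomial bound on the storage, and let $n$ be a sufficiently large polynomial in $m$. We prove that

(i) an $\epsilon$-estimate requires $\Omega(\min\{1/\epsilon,m^{1/2-\gamma}\})$ sweeps;

(ii) the exact value of (4) requires $\Omega(m^{1-\gamma})$ sweeps;

(iii) the value of (1)–(3) to relative error $m^{-1/2}$ requires $\Omega(m^{1/2-\gamma})$ sweeps, even with $D=I$ and small integer data.

The main result is (i). It applies, for instance, to any interior point method whose iterations each take polylogarithmically many sweeps with polynomial storage, whatever its barrier, weights or step rule. No such method can improve the exponent in the $\sqrt m$ iteration bound of [15]. For the much larger storage $n^{1-\gamma}$ we prove (i) with $m^{1/3}$ in place of $m^{1/2-\gamma}$.

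Earlier bounds on passes for linear programs of fixed dimension are due to Chan and Chen [8], Guha and McGregor [12], and Assadi, Karpov and Zhang [5]. Assadi, Chen and Khanna [4] obtained polynomial pass bounds for maximum flow, with subquadratic storage and exponentially large capacities. Total communication, as opposed to rounds, is studied in [11]. The iteration bounds of [2, 10] concern methods that follow a central path. The exponents $1/3$ and $1/2$ also appear in the parallel lower bounds of Nemirovski [18] and Bubeck et al. [7]. Those hide the objective behind an oracle, whereas here every coefficient is read in every sweep.

Like several of these papers, we force the algorithm to follow a chain one link at a time. We borrow the communication bound for pointer chasing [19, 20] and the encoding of symbols by graphs of polynomials [14]. The new ingredient is a hierarchy of tags that stops errors from growing along the chain.

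## 2. Characterization of nearly optimal solutions

Choose integers $h\ge0$, $\kappa\ge1$, $s\ge2$ and powers of two $r\ge q\ge2$. Put

$$N=q^\kappa,\qquad C=(h+1)\kappa,\qquad \theta=C/r .$$

Let $f$ and $g$ map $[N]=\{1,\dots,N\}$ to itself. Write $f_v=f$ for odd $v$ and $f_v=g$ for even $v$, and define *pointers*

$$p_0=1,\qquad p_v=f_v(p_{v-1}).\tag{5}$$

We build a program (4) whose value reveals the parity of $p_{s-1}$.

**Nodes and lists.** Take a sequence of complete $q$-ary trees of depth $h$, and label the children of each node by the elements of the field $\mathbb F_q$. Number the nodes $0,1,2,\dots$ in preorder, one tree after another, and keep the first $s$.

A *list* at a node $v$ of depth $k$ is an element $z=(z_0,\dots,z_k)$ of $Z_v=[N]^{k+1}$. The *true list* $z^v$ consists of the pointers of the nodes on the path from the root of its tree to $v$. For a node $w\ge1$ of depth $k$, define $T_w:Z_{w-1}\to Z_w$ by

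$$T_w(z)=\big(z_0,\dots,z_{k-1},\,f_w(\text{last entry of }z)\big).$$

Every proper ancestor of $w$ is either $w-1$ or an ancestor of $w-1$. Hence $T_w$ is well defined, and $T_w(z^{w-1})=z^w$.

**Polynomials and tags.** Identify $[N]$ with $\mathbb F_q^\kappa$, so that a list $z$ becomes a string of at most $C$ field elements. Let $P_z$ be the polynomial over $\mathbb F_q$ with these coefficients. Let $R_z$ be the polynomial over $\mathbb F_r$ obtained by applying a fixed injective map $\mathbb F_q\to\mathbb F_r$ to the coefficients. If $z$ and $\bar z$ are distinct lists of equal length, then $P_z$ and $P_{\bar z}$ agree at fewer than $C$ points, and so do $R_z$ and $R_{\bar z}$.

If the path from the root to $w$ has labels $\alpha_1,\dots,\alpha_k$, define the *tag*

$$\tau_w(z)=\big(P_{(z_0)}(\alpha_1),\ P_{(z_0,z_1)}(\alpha_2),\ \dots,\ P_{(z_0,\dots,z_{k-1})}(\alpha_k)\big)\in\mathbb F_q^k .$$

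It depends only on the first $k$ entries of $z$. It is therefore defined for lists at $w$, at the descendants of $w$, and at the parent $u$ of $w$. Note that $\tau_w$ is $\tau_u$ followed by one more symbol. At a root the tag is empty.

**The program.** There is a variable $x_v(z)\ge0$ for each node $v$ and each $z\in Z_v$, with two exceptions. At node $0$ we keep only the list $(1)$, and at node $s-1$ we keep only lists whose last entry is odd. Deleted variables are read as zero. We write $x_v(U)$ or $x_v\{\cdots\}$ for a sum over a set of lists. The objective is the sum of all variables.

There are three families of rows. For every node $v$,

$$x_v(Z_v)\le1.\tag{6}$$

For every node $w$ of depth $k\ge1$, with parent $u$, and every $t\in\mathbb F_q^k$,

$$x_w\{z:\tau_w(z)=t\}+x_u\{z:\tau_w(z)\ne t\}\le1.\tag{7}$$

For every node $w\ge1$ of depth $k$, with parent $u$, every $t\in\mathbb F_q^{k-1}$ and all $\xi,\eta\in\mathbb F_r$,

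$$x_{w-1}(T_w^{-1}V)+x_w(Z_w\setminus V)\le1,\qquad V=\{z\in Z_w:\tau_u(z)=t,\ R_z(\xi)=\eta\}.\tag{8}$$

If $w$ is a root, then $t$ and the condition on $\tau_u$ are omitted from (8).

This is a program of the form (4). It has at most $sN^{h+1}$ columns. The number of rows is at most

$$3sq^{h-1}r^2\quad\text{if }h\ge1,\qquad\qquad s(1+r^2)\quad\text{if }h=0.\tag{9}$$

**Proposition 1.** *If $p_{s-1}$ is odd, then $\nu=s$.*

**Proof.** By (6), $\nu\le s$. No true list has been deleted, so we may set $x_v(z^v)=1$ for all $v$ and all other variables to zero. Since $\tau_w(z^w)=\tau_w(z^u)$ and $T_w(z^{w-1})=z^w$, each row (7) or (8) has one term equal to 1 and the other equal to 0. ∎

We next show that a nearly optimal solution must stay on the true lists. Rows (8) pass mass from one true list to the next, with a loss proportional to the false mass that shares the true tag. Without tags, all the false mass would count at every step, and $r$ would have to be of order $s$. With tags, a false list at a node matches the true tag at fewer than $C$ of its $q$ children. Each additional level of the tree then multiplies the length of the chain by about $q$ and the loss by only about $C$.

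Fix a feasible $x$, and define

$$\delta_v=1-x_v(Z_v),\qquad y_v=x_v(z^v),\qquad E_v=1-y_v,\qquad \Delta_w=\max\{y_{w-1}-y_w,0\},$$

$$J_v=x_v\{z\ne z^v:\ \tau_v(z)=\tau_v(z^v)\}.$$

All these quantities are nonnegative, $J_v\le E_v$, and the objective value of $x$ is $s-\sum_v\delta_v$. Rows (7) and (8) can be rewritten as

$$x_w\{\tau_w=t\}\le x_u\{\tau_w=t\}+\delta_u,\tag{10}$$

$$x_{w-1}(T_w^{-1}V)\le x_w(V)+\delta_w.\tag{11}$$

**Proposition 2.** *If $w\ge1$ is a root, then*

$$(1-\theta)E_w\le E_{w-1}+\delta_w.\tag{12}$$

*If $w$ has parent $u$, then*

$$\Delta_w\le\delta_w+\theta\,(J_u+y_u-y_w+q\delta_u).\tag{13}$$

**Proof.** If $w$ is a root, let $X=x_w(Z_w)$. Otherwise let $t=\tau_u(z^w)=\tau_u(z^u)$ and $X=x_w\{\tau_u=t\}$. In both cases $X\ge y_w$.

For $\xi\in\mathbb F_r$, let $V_\xi$ be the set in (8) given by $t$, $\xi$ and $\eta=R_{z^w}(\xi)$. It contains $z^w=T_w(z^{w-1})$, so (11) gives $y_{w-1}\le x_w(V_\xi)+\delta_w$. A list other than $z^w$ lies in fewer than $C$ of the $r$ sets $V_\xi$, and it lies in none unless it is counted in $X$. Averaging over $\xi$ yields

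$$y_{w-1}-y_w\le\delta_w+\theta(X-y_w).\tag{14}$$

*Case 1: $w$ is a root.* Then $X\le1$, and (14) gives (12).

*Case 2: $w$ has parent $u$.* Summing (10) over the $q$ tags that extend $t$ gives

$$X\le x_u\{\tau_u=t\}+q\delta_u=y_u+J_u+q\delta_u .$$

The right side of (14) is nonnegative, so it bounds $\Delta_w$, and (13) follows. ∎

**Proposition 3.** *For every node $u$, with sums taken over the children $w$ of $u$,*

$$\sum_wJ_w\le CJ_u+\sum_w(y_u-y_w)+q\delta_u.\tag{15}$$

**Proof.** Apply (10) with $t=\tau_w(z^w)=\tau_w(z^u)$. This gives

$$y_w+J_w\le y_u+x_u\{z\ne z^u:\tau_w(z)=\tau_w(z^u)\}+\delta_u .$$

A list $z$ in the set on the right is counted in $J_u$, and it satisfies $P_z(\alpha)=P_{z^u}(\alpha)$ for the label $\alpha$ of $w$. For a fixed $z\ne z^u$ this equation holds for fewer than $C$ labels. Summing over the at most $q$ children gives (15). ∎

**Proposition 4.** *Suppose $h\ge1$ and $r\ge3q^2C^{h+1}$. Let one of the trees have root $o$ and last retained node $l$, and let $\delta$ be the sum of $\delta_v$ over that tree. Then*

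$$E_l\le\tfrac32E_o+2\delta .$$

**Proof.** Let $\Lambda_u$ be the sum of $\Delta_w$ over the proper descendants $w$ of $u$. Put $\Lambda=\Lambda_o$ and $B=\Lambda+\delta$.

If $w$ is a child of $u$, then the nodes $u+1,\dots,w$ are all descendants of $u$. Hence $y_u-y_w\le\Lambda_u$. Distinct nodes of equal depth have disjoint sets of descendants, so their values $\Lambda_u$ add up to at most $\Lambda$.

Let $J^{(k)}$ be the sum of $J_u$ over the nodes of depth $k$ in this tree. Summing (15) over these nodes gives $J^{(k+1)}\le CJ^{(k)}+qB$. Since $C\ge2$, it follows that $J^{(k+1)}+qB\le C(J^{(k)}+qB)$. Therefore

$$J^{(k)}+qB\le C^k(E_o+qB).\tag{16}$$

Now sum (13) over the nodes $w$ of depth $k+1$. Each parent occurs at most $q$ times, so by (16),

$$\sum_w\Delta_w\le\sum_w\delta_w+\theta q\,(J^{(k)}+\Lambda+q\delta)\le\sum_w\delta_w+\theta qC^k(E_o+qB).$$

Add these inequalities for $k=0,\dots,h-1$. As $\sum_{k<h}C^k\le C^h$ and $\theta q^2C^h\le\frac13$, we obtain

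$$\Lambda\le\delta+\tfrac13(E_o+\Lambda+\delta).$$

Thus $\Lambda\le\frac12E_o+2\delta$. Finally, $E_l\le E_o+\Lambda$. ∎

**Proposition 5.** *Suppose $p_{s-1}$ is even.*

(a) *If $h\ge1$, $r\ge3q^2C^{h+1}$ and $s\le Lq^h$ for an integer $L\ge1$, then $\nu\le s-2^{-L-1}$.*

(b) *If $h=0$ and $r\ge\kappa s$, then $\nu\le s-\frac13$.*

**Proof.** The true list at node $s-1$ has been deleted, so $E_{s-1}=1$. Node $0$ has only its true list, so $E_0=\delta_0$. Put $E_{-1}=0$, so that (12) also holds for $w=0$.

*Case (a).* Here $\theta\le\frac14$. For a tree as in Proposition 4, (12) gives $E_o\le\frac43(E_{o-1}+\delta)$. Hence

$$E_l\le2E_{o-1}+4\delta .$$

There are at most $L$ trees. Applying this inequality to each in turn gives $1\le2^{L+1}\sum_v\delta_v$.

*Case (b).* Every node is a root and $\theta\le1/s$. Starting from $E_0=\delta_0$ and applying (12) repeatedly gives

$$1\le(1-1/s)^{-(s-1)}\sum_v\delta_v\le3\sum_v\delta_v .$$

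In both cases the bound on $\nu$ follows, since $x$ was an arbitrary feasible point. ∎

## 3. Lower bounds

We use one external result, due to Yehudayoff [20], which sharpens a theorem of Nisan and Wigderson [19]. The following slightly weakened form suffices.

**Pointer chasing theorem.** *There is an absolute constant $\beta>0$ with the following property. Let $N$ be even and $k\ge3$. One player holds $f:[N]\to[N]$ and another holds $g:[N]\to[N]$. Suppose a randomized protocol with at most $k-2$ messages finds the parity of the pointer $p_k$ of (5), with probability at least $2/3$ on every input. Then it sends at least $\beta N/k-k\log_2N$ bits in the worst case.*

Order the columns of (6)–(8) so that those of the even nodes come first.

**Proposition 6.** *Let $s\ge4$. Suppose that, for all $f$ and $g$, an algorithm with storage $\sigma\ge1$ finds the parity of $p_{s-1}$ from these columns with probability at least $2/3$. If*

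$$s\sigma<\beta N/s-s\log_2N,\tag{17}$$

*then it makes at least $(s-2)/2$ sweeps in the worst case.*

**Proof.** The functions enter the program only through the maps $T_w$ in (8). A column of node $v$ therefore depends only on $f_{v+1}$. So the holder of $f$ can write down the columns of the even nodes, and the holder of $g$ those of the odd nodes.

Each player keeps the records of his own columns and runs the algorithm over them. He then sends the carried bits to the other player. With $p$ sweeps, and the answer announced at the end, this protocol has at most $2p$ messages of at most $\sigma$ bits each. If $2p\le s-3$, then (17) contradicts the pointer chasing theorem with $k=s-1$. ∎

Repeating a row or a column does not change $\nu$, so we may pad the programs to any larger size.

**Theorem 1.** *For every $0<\gamma<\frac12$ and $K\ge1$ there are constants $K'$ and $m_0$ such that the following holds for $m\ge m_0$ and $0\le\epsilon<1$. Suppose an algorithm with storage $m^K$ finds an $\epsilon$-estimate for every program (4) with $m$ rows and at most $m^{K'}$ columns.*

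(a) *It makes at least $\frac1{10}\min\{1/\epsilon,\ m^{1/2-\gamma}\}-2$ sweeps in the worst case.*

(b) *If $\epsilon\le2^{-L}/(4m)$ for an integer $1\le L\le m$, it makes at least $\frac12m^{-\gamma}\sqrt{mL}-2$ sweeps in the worst case. In particular, an exact algorithm makes at least $\frac12m^{1-\gamma}-2$.*

**Proof.** For (a), put $L=1$ and $s=\lfloor\min\{1/(5\epsilon),m^{1/2-\gamma}\}\rfloor$. For (b), put $s=\lfloor m^{-\gamma}\sqrt{mL}\rfloor$. The assertions are trivial if $s<4$. Otherwise it suffices to prove the bound $(s-2)/2$. In both cases

$$s\le m^{-\gamma}\sqrt{mL}\le m,\qquad \epsilon s<2^{-L-1}.\tag{18}$$

Let $L_0=\min\{L,\lceil m^{1-\gamma}\rceil\}$ and $W=m/L_0$. Then $m^\gamma/2\le W\le m$ and $L\le L_0m^\gamma$. Hence

$$s/L_0\le m^{-\gamma/2}\sqrt W\le W^{(1-\gamma)/2}.$$

Choose the constants

$$h=\lceil3/\gamma\rceil,\qquad \kappa=\lceil5h(K+3)/\gamma\rceil .$$

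Let $q$ be the least power of two with $q^h\ge W^{(1-\gamma)/2}$, and let $r$ be the least power of two with $r\ge3q^2C^{h+1}$. Then $s\le L_0q^h$. For large $m$ we have $m^{\gamma/(5h)}\le q\le m$, and so $m^{K+3}\le N\le m^\kappa$.

By (9), the number of rows is at most

$$108\,C^{2h+2}L_0\,q^{2h+3}.\tag{19}$$

Here $C$ and $h$ are constants, and

$$q^{2h+3}=O\big(W^{(1-\gamma)(1+\gamma/2)}\big)=O(W^{1-\gamma/2}).$$

Thus (19) is $O(mW^{-\gamma/2})$, which is at most $m$ for large $m$. The number of columns is at most $m^{K'}$ with $K'=C+1$.

By Proposition 1, Proposition 5(a) and (18), an $\epsilon$-estimate exceeds $s-2^{-L-1}$ exactly when $p_{s-1}$ is odd. The left side of (17) is at most $m^{K+1}$, and the right side is at least $\beta m^{K+2}-\kappa m\log_2m$. Proposition 6 therefore applies for large $m$. ∎

The same instances give the bound for the quadratic program.

**Theorem 2.** *Let $\gamma$, $K$ and $K'$ be as in Theorem 1, and let $m$ be sufficiently large. Consider programs (1)–(3) with at most $m^{K'}+m$ variables, $D=I$, all $b_j$ and $c_i$ equal to 1, and all $a_j\in\{0,8m\}$. An algorithm with storage $m^K$ that finds the optimal value of every feasible such program to relative error $m^{-1/2}$ makes at least $\frac12m^{1/2-\gamma}-2$ sweeps in the worst case.*

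**Proof.** Take the program of Theorem 1 with $L=1$ and $s=\lfloor m^{1/2-\gamma}\rfloor$. Give each of its variables $a_j=8m$. Turn each row into an equation by adding a slack variable with $a_j=0$. The slack columns do not depend on $f$ or $g$.

Every variable occurs in some row. Hence the upper bounds in (3) are implied by (2), and $x'x\le\sum_jx_j\le m$ at every feasible point. The optimal value $\phi$ consequently satisfies

$$-8m\nu\le\phi\le-8m\nu+m/2 .$$

So $\phi\le-8ms+m/2$ if $p_{s-1}$ is odd, and $\phi\ge-8ms+2m$ if it is even. Since $|\phi|\le8ms$, the permitted error is at most $8m^{1-\gamma}$, which is less than $m/2$ for large $m$. The algorithm thus determines the parity, and the proof of Proposition 6 applies. ∎

With quasi-polynomially many columns, the loss $m^\gamma$ can be replaced by an explicit smaller factor.

**Theorem 3.** *Fix $K\ge1$. An algorithm with storage $m^K$ needs*

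$$\sqrt m\cdot2^{-O(\sqrt{\log m\,\log\log m})}$$

*sweeps to find an $m^{-1/2}$-estimate for programs (4) with $m$ rows and $m^{O(\sqrt{\log m})}$ columns.*

**Proof.** Let $\ell=\log_2m$ and $h=\lceil\sqrt{\ell/\log_2\ell}\,\rceil$. Let $q$ be the largest power of two with $108\,\ell^{2h+2}q^{2h+3}\le m$. Then $\log_2q\sim\ell/(2h)$.

Put $\kappa=\lceil(K+3)\ell/\log_2q\rceil=O(h)$. For large $m$ we have $m^{K+3}\le N\le m^{K+4}$ and $C=O(h^2)\le\ell$. Take $s=q^h$ and $L_0=1$, and choose $r$ as in Theorem 1. By (19) there are at most $m$ rows, and there are $m^{O(h)}$ columns.

Since $s\le\sqrt{m/108}$, the error of the estimate is less than the gap $\frac14$ of Proposition 5(a). Inequality (17) holds as before. Proposition 6 now gives the result, because

$$\log_2s=\ell/2-O(\ell/h+h\log\ell).\qquad∎$$

In these theorems the storage is a small power of $n$. The construction without tags gives a weaker bound that holds for nearly linear storage.

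**Theorem 4.** *Fix $0<\gamma<1$. There is $c>0$ such that, for every large $m$, some $n$ polynomial in $m$ has the following property. An algorithm with storage $n^{1-\gamma}$ needs at least $c\min\{1/\epsilon,m^{1/3}\}-2$ sweeps to find an $\epsilon$-estimate for programs (4) with $m$ rows and $n$ columns.*

**Proof.** Take $h=0$ and $\kappa=\lceil4/\gamma\rceil$. Let $q=r$ be the largest power of two with $2r^3\le m$. Put $n=r^{\kappa+1}$ and $s=\lfloor\min\{1/(5\epsilon),r/\kappa\}\rfloor$. We may assume $s\ge4$.

The program has at most $m$ rows and at most $n$ columns. By Propositions 1 and 5(b), an $\epsilon$-estimate determines the parity of $p_{s-1}$. The storage is at most $r^{\kappa-3}$, so the left side of (17) is at most $r^{\kappa-2}$. The right side is at least $\beta r^{\kappa-1}-\kappa r\log_2r$, and Proposition 6 applies for large $m$. ∎

## 4. Algorithm

The term $1/\epsilon$ in Theorem 1 is attained, up to a logarithm, by Clarkson's reweighting scheme [9]. The analysis is the one Assadi [3] gave for matchings. We include it to confirm that it covers (4).

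Say that $\lambda\in\mathbb R^m_+$ *covers* column $j$ if $\sum_{i:\,j\in S_i}\lambda_i\ge1$.

**Algorithm for an $\epsilon$-estimate**

*Step 0. Set parameters.* Let $M=\lceil4m/\epsilon\rceil$, $T=\lceil3\epsilon^{-1}\ln(3n)\rceil$ and $t=1$.

*Step 1. Sweep.* Give column $j$ the weight $2^{k_j}$, where $k_j$ is the number of vectors among $\lambda^1,\dots,\lambda^{t-1}$ that fail to cover it. Draw $M$ columns independently, in proportion to weight, by reservoir sampling.

*Step 2. Price.* Among the vectors covering the drawn columns, let $\lambda^t$ be the lexicographically first minimizer of $\sum_i\lambda_i$. Let $\nu_t$ be the minimum.

*Step 3. Repeat or stop.* If $t<T$, increase $t$ by one and return to Step 1. Otherwise output $\max_t\nu_t$.

**Proposition 7.** *The algorithm makes $T$ sweeps, has storage polynomial in $m$, $1/\epsilon$ and $\log n$, and outputs an $\epsilon$-estimate with probability at least $2/3$.*

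**Proof.** It stores $M$ columns, a running total of weights, and $T$ basic solutions of 0–1 systems. By duality, every $\nu_t$ is at most $\nu$.

Given $M+1$ draws, the solution of Step 2 is determined by at most $m$ of them. So at most $m$ draws are left uncovered by the solution for the other $M$. By symmetry, the expected fraction of the weight left uncovered by $\lambda^t$ is at most $m/(M+1)\le\epsilon/4$. The expected total weight after $T$ updates is therefore at most $ne^{\epsilon T/4}$.

Let $x^*$ be optimal for (4). The columns covered by $\lambda^t$ have $x^*$-mass at most $\sum_i\lambda^t_i\sum_{j\in S_i}x_j^*\le\nu_t$. If the algorithm fails, then every round leaves uncovered at least a fraction $\epsilon$ of the mass of $x^*$. Some column then has final weight at least $2^{\epsilon T}$. By Markov's inequality, this has probability at most

$$ne^{\epsilon T/4}2^{-\epsilon T}\le ne^{-\epsilon T/3}\le\tfrac13.\qquad∎$$

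Table 1 compares the bounds.

**Table 1.** Worst case number of sweeps for (4). The storage is a sufficiently large fixed polynomial in $m$, $\gamma>0$ is fixed, and $n=m^{K'}$ as in Theorem 1.

| Accuracy | Necessary (Theorem 1) | Sufficient |
|---|---|---|
| $m^{-1/2+\gamma}\le\epsilon\le1/40$ | $\Omega(1/\epsilon)$ | $O(\epsilon^{-1}\log m)$, Proposition 7 |
| $m^{-O(1)}\le\epsilon\le m^{-1/2+\gamma}$ | $\Omega(m^{1/2-\gamma})$ | $\tilde O(\sqrt m)$, [16] |
| exact | $\Omega(m^{1-\gamma})$ | $O(m\log m)$, [5, 9] |

In each row the exponent is determined. We have not determined the dependence on $\log(1/\epsilon)$ between the last two rows, nor the correct exponent for storage $n^{1-\gamma}$. For the quadratic program (1)–(3) we claim only the lower bound.
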